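# Tight Bounds on the Worst-Case Suboptimality of Quantized Maximum Likelihood in the Gaussian Location Model under Norm Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far the best quantized maximum likelihood estimator can be from minimax in the Gaussian location model with unit noise, when the error is measured in a norm. The estimator maximizes the unpenalized likelihood over candidates lying in the parameter set, and the candidates may be tailored to both the set and the norm. For every norm on $\mathbb R^d$, we find the largest ratio between its root-mean-square risk and the minimax risk over compact star-shaped parameter sets. Up to universal constants, this ratio equals the Euclidean minimax risk over the unit ball of the norm, scaled to have inradius one. Shell analysis attains it, and no choice of candidates does better in the worst case. The ratio is of order $\sqrt d$ for the sup-norm and is polynomial in $d$ for every $\ell_p$ norm with $p\ne2$, with the same exponents over convex sets. On a Euclidean ball of radius $r\ge1$, the best quantized estimator has sup-norm risk $1+\min\{(r^3/d)^{1/5},d/r\}$ up to a factor $O(\log d)$, whereas the minimax risk is $O(\sqrt{\log d})$.**

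## I. Introduction

We study the estimation of $\theta\in\Theta\subset\mathbb R^d$ from $Y\sim\mathcal N(\theta,I_d)$, with the error measured in an arbitrary norm. A *quantized maximum likelihood estimator* (MLE) fixes a discrete set $\mathcal C\subset\Theta$ and outputs its most likely element. Gavish and Ordentlich [1] proposed this estimator, analyzed by a union bound over shells, as a general route to minimax upper bounds. Their framework covers every norm, while their three applications all use quadratic loss. We ask how close this route can come to the minimax risk for other norms, given the best possible $\mathcal C$ and an exact analysis.

For Euclidean loss the answer is known. The ordinary MLE over a convex set can miss the minimax rate by a polynomial factor [2], [3]. On the other hand, the local entropy method of Le Cam [4] and Birgé [5], [6], which rests on discretization, gives the minimax rate on all convex sets, as shown by Neykov [7], and on all star-shaped sets, as shown by Prasadan and Neykov [8]. Discretization therefore repairs the counterexamples of [2], [3]. For the sup-norm, particular sieves are known to be suboptimal; see [9] for polynomial sieves in nonparametric regression. To our knowledge, no earlier result separates the minimax rate from *every* choice of $\mathcal C$ on a convex or star-shaped set in this model.

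We determine the worst-case gap over compact star-shaped sets for each norm, up to universal constants. Scale the norm so that its unit ball $B$ has inradius one. The gap is then the Euclidean minimax risk of a second problem, in which $B$ is the parameter set (Theorem II.3). The upper bound comes from shell analysis with Euclidean shells. For $\ell_p$ losses, circular cones already give the same exponents (Theorem III.2). Finally, we treat the Euclidean ball, which is the parameter set used in [1] for the Gaussian location model. Under sup-norm loss we find the risk of the best quantized MLE up to a logarithmic factor, for every radius $r\ge1$ (Theorem III.3). It is about $d^{1/10}$ at $r=\sqrt d$ and about $d^{1/4}$ at $r=d^{3/4}$.

The lower bounds share one mechanism. The bias of a nearest-point rule is minus the gradient of a potential, and this potential is nonpositive at every candidate. Integrating along the boundary of $\Theta$ shows that if one coordinate is estimated accurately, then distant candidates must be accompanied by many candidates near a single point. These fit the noise and spoil that same coordinate. The effect resembles the incidental parameter problem of Neyman and Scott [10], except that here it persists however the candidates are thinned.

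The lower bounds use both features of [1, Definition II.1]: the candidates belong to $\Theta$, and the score is the likelihood with no penalty. They fail if candidates may be placed anywhere in $\mathbb R^d$. Taking values in $\Theta$ is not in itself the obstacle, since moving any estimator to the closest point of $\Theta$ in the loss norm at most doubles its error.

## II. Problem Formulation and General Bounds

Let $Y=\theta+Z$, where $Z\sim\mathcal N(0,I_d)$ and $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$ with at least two points. Other noise levels reduce to this one by rescaling $\Theta$. We write $|\cdot|$ for the Euclidean norm and $\#S$ for cardinality. Distances, balls and covers are Euclidean unless stated otherwise. The letters $c,C$ denote positive universal constants that may change between occurrences.

The loss is given by a norm $\|\cdot\|$ with unit ball $B$. Ratios of risks do not depend on the scale of the norm, so we assume throughout that
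$$\max_{|x|=1}\|x\|=1 .$$
The risk of an estimator and the minimax risk are
$$R(\hat\theta)\triangleq\sup_{\theta\in\Theta}\big(\mathbb E_\theta\|\hat\theta(Y)-\theta\|^2\big)^{1/2},\qquad R^*(\Theta)\triangleq\inf_{\hat\theta}R(\hat\theta).$$

**Definition II.1** (best quantized MLE). *For a nonempty finite set $\mathcal C\subset\Theta$, let $\hat\theta_{\mathcal C}(y)=\operatorname{argmin}_{q\in\mathcal C}|y-q|$. Define*
$$R_Q(\Theta)\triangleq\inf_{\mathcal C}R(\hat\theta_{\mathcal C}).$$

The infimum is unchanged if all compact sets $\mathcal C\subset\Theta$ are allowed, including $\Theta$ itself. Indeed, almost every $y$ has a unique nearest point in such a set, and the nearest points in increasingly dense finite subsets converge to it. The risks then converge by dominated convergence, since $\sup_{\theta\in\Theta}e^{-|y-\theta|^2/2}$ is integrable.

A set is *star-shaped* if it has a point, its center, that is joined to all its other points by segments within the set. Contracting towards the center maps the set into itself.

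**Definition II.2** (critical radius). *An $\epsilon$-cluster is a set of at least $e^{\epsilon^2}$ points that have pairwise distances at least $\epsilon$ and lie in a ball of radius $2\epsilon$. For $\Theta\subset\mathbb R^d$, let $\Lambda(\Theta)$ be the larger of $1$ and $\sup\{\epsilon:\Theta\text{ contains an }\epsilon\text{-cluster}\}$.*

This is a version of the usual local entropy radius [4]–[8]. A volume comparison gives $\Lambda(\Theta)\le\sqrt{d\log5}$. Our main result applies it to the unit ball of the loss.

**Theorem II.3.** *For every $d$ and every norm on $\mathbb R^d$, normalized as above,*
$$c\,\Lambda(B)\le\sup_\Theta\frac{R_Q(\Theta)}{R^*(\Theta)}\le C\,\Lambda(B),$$
*where the supremum is over compact star-shaped sets with at least two points. Moreover, $\Lambda(B)$ is within universal constant factors of the minimax risk over the parameter set $B$ under Euclidean loss.*

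We will use Fano's inequality for lists (see, e.g., [11]). Let $\theta$ be uniform on $N$ points lying in a ball of radius $\rho$, so that $I(\theta;Y)\le\rho^2/2$. If $\mathcal L(Y)$ is a list of at most $M$ of these points, then
$$\Pr\big(\theta\in\mathcal L(Y)\big)\log\frac NM\le\frac{\rho^2}2+\log2. \tag{1}$$
In particular, suppose that the points are $\Delta$-separated, $N\ge16$, and $\rho^2\le\frac12\log N$. Taking $M=1$ shows that every estimator errs by at least $\Delta/2$ with probability at least $1/2$. Hence, on average over the points,
$$\tfrac12\,\mathbb E|\hat\theta-\theta|^2\ge\Delta^2/16. \tag{2}$$
We also use Le Cam's two-point bound: $R^*(\Theta)\ge c\|\theta-\theta'\|$ whenever $\theta,\theta'\in\Theta$ and $|\theta-\theta'|\le1$.

### A. The upper bound

The first lemma combines the shell analysis of [1] with standard local entropy estimates. The rate it gives is known [7], [8].

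**Lemma II.4.** *Every compact star-shaped $\Theta$ has a finite subset $\mathcal C$ such that $\mathbb E_\theta|\hat\theta_{\mathcal C}-\theta|^2\le C\Lambda(\Theta)^2$ for all $\theta\in\Theta$.*

*Proof.* Let $\tau=2\Lambda(\Theta)\ge2$, and let $\mathcal C$ be a maximal $\tau$-separated subset of $\Theta$. It is a $\tau$-cover. Put
$$M_{\mathcal C}(\delta)=\max_{\theta\in\Theta}\#\{q\in\mathcal C:|q-\theta|\le\delta\}.$$
For $\delta\ge\tau$, a $\delta$-separated subset of $\Theta$ in a ball of radius $2\delta$ has fewer than $e^{\tau^2}$ points, since otherwise contracting it by $\tau/\delta$ would give a $\tau$-cluster. Therefore $M_{\mathcal C}(2\tau)\le e^{\tau^2}$ and $M_{\mathcal C}(2\delta)\le e^{\tau^2}M_{\mathcal C}(\delta)$. By induction, $M_{\mathcal C}(2^j\tau)\le e^{j\tau^2}$ for $j\ge1$.

A candidate at distance at least $\delta$ from $\theta$ beats one at distance at most $\tau$ only on a half-space at distance at least $(\delta-\tau)/2$ from $\theta$. For $j\ge3$, a union bound over the $j$th shell thus gives
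$$\Pr\big(2^j\tau<|\hat\theta_{\mathcal C}-\theta|\le2^{j+1}\tau\big)\le\exp\Big(\tau^2\Big[j+1-\frac{(2^j-1)^2}8\Big]\Big)\le e^{-2j}.$$
The claim follows since $\sum_j4^je^{-2j}<\infty$. □

*Proof of the upper bound in Theorem II.3.* Write $R^*=R^*(\Theta)$, and consider the modulus of continuity, as in Donoho and Liu [12],
$$\omega=\max\{\|\theta-\theta'\|:\theta,\theta'\in\Theta,\ |\theta-\theta'|\le1\}.$$
The normalization and the two-point bound give $0<\omega\le C\min\{1,R^*\}$. Contracting towards the center shows that $\|\theta-\theta'\|\le\omega\max\{1,|\theta-\theta'|\}$ for all $\theta,\theta'\in\Theta$. By Lemma II.4,
$$R_Q(\Theta)\le C\min\{1,R^*\}\,\Lambda(\Theta).$$
It therefore suffices to prove
$$\Lambda(\Theta)\le4\max\{1,3R^*\}\,\Lambda(B). \tag{3}$$

Suppose that $\Theta$ contains an $\epsilon$-cluster with $\epsilon\ge4$. Contract it by $1/4$ to obtain an $(\epsilon/4)$-separated set $S\subset\Theta$ in a ball of radius $\epsilon/2$, with $\#S\ge e^{\epsilon^2}$. Let $M$ be the largest number of points of $S$ in a translate of $3R^*B$.

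An estimator with risk at most $2R^*$ satisfies $\|\hat\theta-\theta\|\le3R^*$ with probability at least $1/2$. Thus (1) gives
$$\log M\ge\epsilon^2-\epsilon^2/4-2\log2\ge(\epsilon/4)^2.$$
Hence $3R^*B$ contains an $(\epsilon/4)$-cluster. Dividing this cluster by $\max\{1,3R^*\}$ gives a cluster in $B$, which proves (3). □

The last assertion of Theorem II.3 also follows. Lemma II.4 bounds the Euclidean minimax risk over $B$ by $C\Lambda(B)$. For the reverse bound, apply (3) with Euclidean loss to the parameter set $B$. The Euclidean unit ball has critical radius at most $2$, and it is contained in $B$, so the risk over $B$ is at least $c$.

### B. The lower bound

Fix a finite set $\mathcal C$ and write $\hat\theta=\hat\theta_{\mathcal C}(Y)$. Define
$$b(\theta)\triangleq\mathbb E_\theta\hat\theta-\theta,\qquad V(\theta)\triangleq\tfrac12\mathbb E_\theta|\hat\theta-\theta|^2,$$
and the potential
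$$F(\theta)\triangleq\tfrac12\mathbb E\Big[\min_{q\in\mathcal C}|\theta+Z-q|^2-|Z|^2\Big].$$

**Lemma II.5.** *The function $F$ is smooth, $\nabla F=-b$, and*
$$F(\theta)\le\tfrac12\operatorname{dist}(\theta,\mathcal C)^2\le V(\theta), \tag{4}$$
$$F(\theta)=V(\theta)-\mathbb E_\theta\langle Z,\hat\theta\rangle\ge-\sqrt{2dV(\theta)}. \tag{5}$$

*Proof.* The function $\frac12\operatorname{dist}(y,\mathcal C)^2$ is locally Lipschitz, with gradient $y-\hat\theta_{\mathcal C}(y)$ almost everywhere. Convolving with the Gaussian density gives the first claim. For (4), replace the minimum in $F$ by its value at the candidate closest to $\theta$, and note that $\hat\theta\in\mathcal C$. For (5), expand $|Z-(\hat\theta-\theta)|^2$ and apply the Cauchy–Schwarz inequality to $\mathbb E\langle Z,\hat\theta-\theta\rangle$. □

We next evaluate these quantities on the boundary of a circular cone. Write points as $(t,x)\in\mathbb R\times\mathbb R^{d-1}$, and write $\hat\theta=(\hat t,\hat x)$.

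**Lemma II.6.** *Assume $\mathcal C\subset\{(t,x):|x|\le t\}$. Fix a unit vector $u$. For $s\ge0$, let $\theta_s=s(1,u)$ and $W(s)=\mathbb E_{\theta_s}[\hat t-\langle u,\hat x\rangle]\ge0$. Then*
$$\frac{d}{ds}F(\theta_s)=W(s)-2\,\mathbb E_{\theta_s}[\hat t-s], \tag{6}$$
$$V(\theta_s)\le\mathbb E_{\theta_s}(\hat t-s)^2+sW(s). \tag{7}$$
*Equality holds in (7) if all candidates satisfy $|x|=t$.*

*Proof.* By Lemma II.5, the derivative is $\mathbb E[2s-\hat t-\langle u,\hat x\rangle]$, which is (6). For (7), use
$$|\hat x-su|^2\le\hat t^{\,2}-2s\langle u,\hat x\rangle+s^2=(\hat t-s)^2+2s(\hat t-\langle u,\hat x\rangle).\qquad\square$$

The hard instance is a union of segments. It describes an unknown gain $t$ applied to one pilot symbol and to an unknown codeword. The pilot $Y_1$ alone estimates $t$ with variance one.

**Proposition II.7.** *There is a universal constant $A$ with the following property. Let $u_1,\dots,u_N\in\mathbb R^{d-1}$ be $(1/8)$-separated unit vectors, with $N\ge16$. Put $n=\sqrt{\log N}$ and*
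$$\Theta=\{t(1,u_j):0\le t\le An,\ 1\le j\le N\}.$$
*Then for every finite $\mathcal C\subset\Theta$,*
$$K\triangleq\sup_{\theta\in\Theta}\big(\mathbb E_\theta(\hat t-t)^2\big)^{1/2}\ge cn.$$

*Proof.* Fix $A\ge2$ with $2(13+10\log A)/A\le1/400$, and put $T=An$. We may assume $K\le n$. Let $F_j(s),V_j(s),W_j(s)$ denote the quantities above at the point $s(1,u_j)$.

A standard Gaussian $G$ satisfies $\mathbb Ee^{G^2/4}=\sqrt2$. By Jensen's inequality,
$$\mathbb E\max_j\langle Z,(1,u_j)\rangle^2\le8\log(\sqrt2N)\le16n^2.$$
Since $\hat\theta=\hat t\,(1,u_i)$ for some $i$, the Cauchy–Schwarz inequality and (5) give
$$V_j(s)-F_j(s)=\mathbb E\langle Z,\hat\theta\rangle\le4n(s+K). \tag{8}$$

*Step 1: every segment has a candidate near its tip.* Let $n\le s\le T$. By (6), the equality in (7), and (8),
$$sF_j'(s)\le V_j(s)+2Ks\le F_j(s)+10ns.$$
Thus $(F_j(s)/s)'\le10n/s$. Also $W_j(n)\le2\mathbb E\hat t\le4n$, so $F_j(n)\le V_j(n)\le5n^2$. Integrating from $n$ to $T$ and using (8) again,
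$$2V_j(T)\le2Tn(13+10\log A)\le T^2/400.$$
By (4), some candidate $t_j(1,u_i)$ lies within $T/20$ of $T(1,u_j)$. Then $t_j\ge19T/20\ge n$. Its squared distance from the tip is at least $t_jT|u_i-u_j|^2$, which forces $i=j$.

*Step 2: these candidates force accuracy near the origin.* By (4) we have $F_j(t_j)\le0$, and by (8) we have $F_j(0)\ge-4nK$. Integrating (6) over $[0,t_j]$ and using $W_j\ge0$ gives
$$\int_0^nW_j(s)\,ds\le4nK+2KT=(4+2A)Kn\qquad\text{for every }j.$$
Hence there is $s\in[n/4,n/2]$ at which the average of $W_j(s)$ over $j$ is at most $4(4+2A)K$. By (7), the average of $V_j(s)$ is at most $(9+4A)Kn$.

The points $s(1,u_j)$ are $(n/32)$-separated and lie in a ball of radius $n/2$. By (2), the average of $V_j(s)$ is at least $2^{-14}n^2$. Comparing the two bounds proves the claim. □

Since $|\hat t-t|\le An$, the proposition also gives an error of order $n$ with probability bounded away from zero. It therefore rules out smaller high-probability bounds of the kind considered in [1].

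*Proof of the lower bound in Theorem II.3.* As $R_Q\ge R^*$, we may assume that $\Lambda(B)$ exceeds a large constant.

Choose $\mathbf e$ with $|\mathbf e|=\|\mathbf e\|=1$. There is a linear functional $f$ with $f(\mathbf e)=1$ and $|f(v)|\le\|v\|\le|v|$ for all $v$, and these conditions force $f=\langle\mathbf e,\cdot\rangle$. Thus
$$|\langle\mathbf e,v\rangle|\le\|v\|\qquad\text{for all }v. \tag{9}$$
Use orthonormal coordinates with first axis $\mathbf e$, and let $P$ be the orthogonal projection onto $\mathbf e^\perp$. By (9), $\|Pv\|\le2\|v\|$.

Take an $\epsilon$-cluster $S\subset B$ with $\epsilon\ge\Lambda(B)/2$, and fix $v_0\in S$. The points $x_v=P(v-v_0)$, $v\in S$, satisfy $\|x_v\|\le4$ and $|x_v|\le4\epsilon$. By (9), their pairwise distances are at least $\epsilon-2\ge0.9\epsilon$. In particular, at most one has length below $0.4\epsilon$.

Split $[0.4\epsilon,4\epsilon]$ into nine equal intervals. One of them contains the lengths of at least $(e^{\epsilon^2}-1)/9$ of the points. The directions $u,u'$ of any two such points satisfy
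$$0.9\epsilon\le0.4\epsilon+4\epsilon|u-u'|,$$
so $|u-u'|\ge1/8$. Each direction also satisfies $\|u\|\le10/\epsilon$.

Keep $N$ of these directions, with $\epsilon/2\le\sqrt{\log N}\le\epsilon$, and form the star-shaped set $\Theta$ of Proposition II.7. The estimator $Y_1\mathbf e$ has error at most $|Z_1|+10A$, so $R^*(\Theta)\le1+10A$. Proposition II.7 and (9) give $R_Q(\Theta)\ge c\epsilon$. □

**Corollary II.8.** *For $\ell_p$ loss with $p$ fixed and $d\ge2$, the supremum in Theorem II.3 is, up to constants depending only on $p$,*
$$(d\log d)^{(2-p)/4}\quad\text{if }1\le p<2,\qquad\qquad d^{1/2-1/p}\quad\text{if }2\le p\le\infty.$$

*Proof.* For $p\ge2$, the ball $B$ has Euclidean radius $D=d^{1/2-1/p}$, so $\Lambda(B)\le2D$. By the Gilbert–Varshamov bound, $\{\pm1\}^d$ contains at least $e^{d/8}$ points with pairwise Hamming distances at least $d/4$. Multiplying them by $d^{-1/p}/3$ gives a $(D/3)$-cluster in $B$.

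For $p<2$, the normalized ball $B$ is the $\ell_p$ ball of radius $a=d^{1/p-1/2}$. Donoho and Johnstone [13] showed that the squared Euclidean minimax risk over an $\ell_p$ ball of radius $a$ is asymptotic to $a^p(2\log(d/a^p))^{1-p/2}$, provided $a^p/d\to0$ and $a^{-2}\log(d/a^p)\to0$. Both conditions hold here, and this expression is of order $(d\log d)^{1-p/2}$. □

## III. Convex Parameter Sets

The set in Proposition II.7 is far from convex. This section shows that polynomial gaps also occur on two elementary convex sets.

### A. Circular Cone

A solid cone contains its axis, and candidates placed on the axis estimate $t$ well. This is no longer possible once the candidates must cover the cone, even very coarsely.

**Proposition III.1.** *Let $\Theta=\{(t,x)\in\mathbb R\times\mathbb R^k:|x|\le t\le T\}$, with $k\ge1$ and $T\ge\sqrt k$. If a finite set $\mathcal C\subset\Theta$ is a $(T/10)$-cover of $\Theta$, then*
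$$K\triangleq\sup_{\theta\in\Theta}\big(\mathbb E_\theta(\hat t-t)^2\big)^{1/2}\ge c\sqrt k.$$

*Proof.* Suppose that $K\le\kappa\sqrt k$ for a small universal $\kappa$, and put $s_0=\sqrt k/100$. By (7), $V(0)\le K^2$, so (5) gives
$$F(0)\ge-2K\sqrt k. \tag{10}$$
Call a candidate $(t,su)$ with $|u|=1$ *outer* if $0<s\le t\le2s$. We refer to $s$ as its radius and to $u$ as its direction.

Consider an outer candidate with $s\ge s_0$. The potential is nonpositive there, and $|\partial_tF|\le K$ on $\Theta$. Hence $F(s,su)\le Ks$. By (6) and (10),
$$\int_0^sW(s')\,ds'\le3Ks+2K\sqrt k\le203Ks.$$
So $W(s')\le812K$ for some $s'\in[s/4,s/2]$. Since $K\le s$, (4) and (7) give a candidate within $29\sqrt{Ks}$ of $s'(1,u)$. For small $\kappa$ this distance is at most $s/20$. The new candidate is then outer, its radius lies in $[s/5,3s/5]$, and its direction is within $C\sqrt{K/s}$ of $u$.

Now let $u$ be any unit vector. A candidate within $T/10$ of $T(1,u)$ is outer, has radius at least $s_0$, and has direction within $1/5$ of $u$. Starting from it, repeat the preceding step until the radius first drops below $s_0$. The radii decrease geometrically, so the direction changes in total by at most $C\sqrt{K/s_0}$, which is below $4/5$ for small $\kappa$. We obtain an outer candidate $q(u)$ with radius in $[s_0/5,s_0)$ whose direction has inner product at least $1/2$ with $u$. To make the choice measurable, take the first such candidate in a fixed ordering of $\mathcal C$.

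Write $Z=(Z_1,Z')$ and let $q=q(Z'/|Z'|)$, which is independent of $Z_1$. Using $\mathbb E|Z'|\ge\sqrt{k/2}$,
$$-F(0)\ge\mathbb E\Big[\langle Z,q\rangle-\frac{|q|^2}2\Big]\ge\frac{s_0}{10}\sqrt{\frac k2}-\frac52s_0^2\ge\frac k{2500}.$$
This contradicts (10) when $\kappa<1/5000$. □

**Theorem III.2.** *Let $d\ge2$. For each of the following losses there is a compact convex set $\Theta\subset\mathbb R^d$ on which $R_Q(\Theta)/R^*(\Theta)$ is at least the stated quantity:*

1. *$c\sqrt d$, for the norm $\max\{|t|,|x|/\sqrt{d-1}\}$;*
2. *$c_p\,d^{1/2-1/p}$, for $\ell_p$ with $2\le p<\infty$, where $c_p>0$ depends only on $p$;*
3. *$c\sqrt{d/\log d}$, for $\ell_\infty$;*
4. *$c\,d^{(2-p)/4}$, for $\ell_p$ with $1\le p<2$.*

*Proof.* Normalize the norm, take $\mathbf e$ as in (9), and let $E\subset\mathbf e^\perp$ be a subspace of dimension $k\ge1$. Let $D\ge1$ be the Euclidean radius of $B$. Place the cone of Proposition III.1 in $\mathbb R\mathbf e\oplus E$, with $T=10D\sqrt k$. The remaining coordinates of $Y$ do not affect the quantized MLE.

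If $R(\hat\theta_{\mathcal C})\le\sqrt k$, then $\mathcal C$ is a $(T/10)$-cover. Proposition III.1 and (9) therefore give $R_Q\ge c\sqrt k$. Projecting $Y$ onto $\mathbb R\mathbf e\oplus E$ gives $R^*\le1+w$, where $w^2=\mathbb E\|P_EZ\|^2$ and $P_E$ is the orthogonal projection onto $E$.

In the first three cases, let $\mathbf e$ be the first basis vector and $E=\mathbf e^\perp$. Then $w$ is at most $1$, $C_pd^{1/p}$ and $C\sqrt{\log d}$, respectively.

In the last case the normalized norm is $d^{1/2-1/p}\|\cdot\|_p$. Let $\mathbf e=(1,\dots,1)/\sqrt d$, and let $E$ consist of the zero-sum vectors supported on the first $k+1=\lceil d^{1-p/2}\rceil$ coordinates. Hölder's inequality gives $w\le d^{1/2-1/p}(k+1)^{1/p}\le2$. □

By Theorem II.3, the first bound has the largest order possible for any norm, and the second is sharp. The other two are sharp up to a factor $O(\sqrt{\log d})$ for fixed $p$. We do not know whether convex sets attain $\Lambda(B)$ for every norm.

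### B. Euclidean Ball

Let $\Theta_r=\{\theta\in\mathbb R^d:|\theta|\le r\}$, with sup-norm loss. The estimator $Y$ shows that $R^*(\Theta_r)\le C\sqrt{\log d}$ for every $r$.

**Theorem III.3.** *Let $d\ge2$, $r\ge1$ and $\psi=\min\{(r^3/d)^{1/5},\,d/r\}$. Under sup-norm loss,*
$$c\,(1+\psi)\le R_Q(\Theta_r)\le C\,(1+\psi)\log d.$$

Thus every quantized MLE is polynomially suboptimal when $r=d^\alpha$ with $1/3<\alpha<1$.

*Proof of the lower bound.* Fix a finite $\mathcal C\subset\Theta_r$ and let $K=\max\{1,R(\hat\theta_{\mathcal C})\}$. The two-point bound gives $R(\hat\theta_{\mathcal C})\ge c$, so it suffices to show $K\ge c\psi$. We may assume $Kr\le d$. Put $H=\sqrt{Krd}$, so that $H\ge Kr\ge1$.

If $|\theta|=r$, then every candidate $q$ satisfies
$$\tfrac12|q-\theta|^2\le-\langle\theta,q-\theta\rangle. \tag{11}$$
In particular, $V(\theta)\le-\langle\theta,b(\theta)\rangle$ on the sphere. For $x\in\mathbb R^{d-1}$ with $|x|\le3r/4$, let $\theta(x)=(a(x),x)$, where $a(x)=\sqrt{r^2-|x|^2}\ge r/2$.

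*Step 1: a candidate forces accuracy along its meridian.* Let $(t,x)\in\mathcal C$ with $|x|\le3r/4$. For $0\le s\le1$, put $f(s)=F(\theta(sx))$ and $V_x(s)=V(\theta(sx))$. With $\mathbf e$ the first basis vector,
$$s\frac d{ds}\theta(sx)=\theta(sx)-\frac{r^2}{a(sx)}\mathbf e.$$
Since $\nabla F=-b$ and $|b_1|\le K$, it follows that
$$sf'(s)\ge V_x(s)-2Kr. \tag{12}$$

The segment from $(t,x)$ to $\theta(x)$ is parallel to $\mathbf e$, lies in $\Theta_r$, and has length at most $2r$. As $F(t,x)\le0$, we get $f(1)\le2Kr$. By (4) and (12), the function $(f(s)-2Kr)/s$ is nondecreasing. Hence $f\le2Kr$ on $(0,1]$.

For a bound in the other direction, (11) gives $V_x(0)\le Kr$, so $f(0)>-2H$ by (5). Wherever $f<-2H$, (5) gives $V_x>2Kr$, and then $f'>0$ by (12). Therefore $f\ge-2H$ on $[0,1]$. Integrating (12), we conclude that for every $s_0\in(0,1]$,
$$\int_{s_0/2}^{s_0}V_x(s)\,\frac{ds}s\le6H. \tag{13}$$

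*Step 2: many separated meridians carry candidates.* Let $m=\min\{d-1,\lfloor2^{-15}r^2/K^2\rfloor\}$. We claim that $m\le CH$, and for this we may assume $m\ge24$.

The Gilbert–Varshamov bound gives $N\ge e^{m/8}\ge16$ points $z_j\in\{\pm r/(2\sqrt m)\}^m$ with pairwise distances at least $r/2$. Pad them with zeros to dimension $d-1$. Each $\theta(z_j)$ has a candidate $q_j=(t_j,x_j)$ within sup-norm distance $K$. By (11),
$$|q_j-\theta(z_j)|^2\le2K\|\theta(z_j)\|_1\le2Kr\sqrt{2m}\le r^2/64.$$
So the $x_j$ are $(r/4)$-separated and have length at most $5r/8$.

Take $s_0=\sqrt m/(4r)\le1$. For $s\in[s_0/2,s_0]$, the points $\theta(sx_j)$ are $(\sqrt m/32)$-separated. They lie within $\sqrt2\,s|x_j|\le\sqrt m/4$ of $\theta(0)$. By (2), the average of $V_{x_j}(s)$ over $j$ is at least $2^{-14}m$. Together with (13), this proves the claim.

Consequently $\min\{d,r^2/K^2\}\le C\sqrt{Krd}$. This means that $K\ge cd/r$ or $K^5\ge cr^3/d$. □

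For the upper bound, we surround each nearly sparse point by a ball of candidates whose radius decreases with the complexity of the point. Nearest-point decoding then minimizes an unsquared distance plus a penalty, as in the square-root lasso [14]. A logarithmic penalty shrinks the moderate coordinates enough to keep the estimate inside $\Theta_r$.

*Proof of the upper bound.* First take $\mathcal C=\Theta_r$, so that $\hat\theta=Y\min\{1,r/|Y|\}$. Then
$$\|\hat\theta-\theta\|_\infty\le\|Z\|_\infty+(|Y|-r)_+\le\|Z\|_\infty+\frac{|\langle\theta,Z\rangle|}r+\frac{|Z|^2}{2r},$$
and hence
$$R_Q(\Theta_r)\le C\big(\sqrt{\log d}+d/r\big). \tag{14}$$
This settles the case $r\ge d^{3/4}$, where $\psi=d/r$.

Assume now that $r\le d^{3/4}$, so that $\psi=(r^3/d)^{1/5}\ge r/\sqrt d$. Put $L=\log d$ and $K=C_1L\max\{1,\psi\}$, where $C_1$ is a large universal constant. We show $R_Q(\Theta_r)\le CK$. We may assume $K\le r/4$, since otherwise $\mathcal C=\{0\}$ suffices. We may also assume $Kr\le d/512$, since otherwise (14) suffices.

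*The candidates.* Set $z=3\sqrt L$, $\lambda=48z$ and $h=\sqrt{Kr/2}\le\sqrt d/32$. Define
$$\phi(x)=\lambda^2\log(1+x/\lambda),\qquad\Phi(v)=\frac1{\sqrt d}\sum_{i=1}^d\phi(|v_i|),$$
$$\mathcal V=\{v:|v|\le r-K,\ \Phi(v)\le h\},\qquad\mathcal C_0=\{v+w:v\in\mathcal V,\ |w|\le h-\Phi(v)\}.$$
We use the compact set $\mathcal C=\mathcal C_0\cap\Theta_r$.

*A typical event.* Each $|Y_i|$ is at least $1/2$ with probability at least $0.6$, independently. Gaussian and Hoeffding tail bounds show that, with probability at least $1-C/d^2$,
$$\|Z\|_\infty\le z,\qquad|Z|\le2\sqrt d,\qquad\sum_{i:|\theta_i|>2z}\theta_iZ_i\le rz,\qquad\#\{i:|Y_i|\ge\tfrac12\}\ge\frac d2.$$
The error never exceeds $2r$, so the complement of this event contributes $O(1)$ to the squared risk. We work on the event from now on. By sign symmetry, assume that all $Y_i\ge0$.

Since $\phi(1/4)\ge1/8$, each $v\in\mathcal V$ has at most $8h\sqrt d\le d/4$ coordinates exceeding $1/4$ in magnitude. Therefore $|Y-v|\ge\sqrt d/8\ge4h$ for all $v\in\mathcal V$. It follows that a nearest point to $Y$ in $\mathcal C_0$ is
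$$q=v+\gamma(Y-v),\qquad\gamma=\frac{h-\Phi(v)}{|Y-v|}\in[0,\tfrac14],$$
where $v$ minimizes $|Y-v|+\Phi(v)$ over $\mathcal V$. By rearrangement, we may take $v$ nonnegative, with $v_i\ge v_j$ whenever $Y_i>Y_j$. It suffices to show that $\|q-\theta\|_\infty\le5K$ and $|q|\le r$, since the latter gives $\hat\theta_{\mathcal C}(Y)=q$ almost surely on the event.

*Optimality conditions.* On the nonnegative orthant the minimization problem is smooth near $v$. All active constraints strictly improve in the direction $-v+\eta\mathbf 1_{\{i:v_i=0\}}$ for small $\eta>0$, so the Karush–Kuhn–Tucker conditions hold. They give numbers $\nu\ge0$ and $\mu\ge|Y-v|/\sqrt d\ge1/8$ such that $g_i\triangleq Y_i-(1+\nu)v_i$ satisfies
$$0\le g_i\le\mu\lambda\ \text{ for all }i,\qquad g_i=\mu\phi'(v_i)=\frac{\mu\lambda^2}{\lambda+v_i}\ \text{ if }v_i>0. \tag{15}$$
Moreover, $\nu=0$ unless $|v|=r-K$, and $\mu=|Y-v|/\sqrt d$ unless $\Phi(v)=h$.

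We first bound $\nu$. If $v_i>0$, then considering $v_i\ge\lambda$ and $v_i<\lambda$ separately in (15) gives $2v_ig_i+g_i^2\ge\lambda^2/256=9z^2$. Hence
$$(1+\nu)^2|v|^2\le\sum_i(Y_i^2-9z^2)_+\le\sum_{i:|\theta_i|>2z}(\theta_i^2+2\theta_iZ_i)\le(r+z)^2.$$
Since $|v|=r-K$ whenever $\nu>0$, we obtain
$$\nu|v|\le K+z\le2K. \tag{16}$$

*The sup-norm error.* We claim that $g_i\le2K$ for all $i$. If $\Phi(v)<h$, comparison with $0\in\mathcal V$ gives $\mu\le|Y|/\sqrt d\le2+\psi$. The claim then follows from (15), for $C_1$ large.

If $\Phi(v)=h$, then $\phi(v_i)\le\lambda^2L$ implies that $v$ has at least $h\sqrt d/(\lambda^2L)$ nonzero coordinates. This number is at least $r^2/K^2$, because $K^5\ge2\lambda^4L^2r^3/d$ for $C_1$ large. So some index $j$ has $v_j>0$ and $|\theta_j|\le K$, and hence $Y_j\le2K$. If $Y_i\le2K$, then $g_i\le Y_i\le2K$. Otherwise $v_i\ge v_j$, and (15) gives $g_i\le g_j\le2K$.

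The claim and (16) give $\|Y-v\|_\infty\le4K$. Therefore $\|q-\theta\|_\infty\le4K+z\le5K$.

*Membership in the ball.* If $\Phi(v)=h$, then $q=v\in\Theta_r$. Otherwise $\mu=|Y-v|/\sqrt d$. Using $x\phi'(x)\le\phi(x)$ together with (15) and (16),
$$\langle v,Y-v\rangle=\nu|v|^2+\langle v,g\rangle\le2Kr+|Y-v|\,\Phi(v).$$
Since $\gamma\le1/4$ and $\gamma|Y-v|=h-\Phi(v)$,
$$\begin{aligned}|q|^2&\le(r-K)^2+Kr+2\big(h-\Phi(v)\big)\Phi(v)+\big(h-\Phi(v)\big)^2\\&\le r^2-Kr+K^2+h^2\le r^2,\end{aligned}$$
where the last step uses $K\le r/4$ and $h^2=Kr/2$. □
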